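\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\newcommand{\peq}{\preccurlyeq}
\newcommand{\seq}{\succcurlyeq}
\newcommand{\lang}{\mathcal L}
\newcommand{\model}{\mathcal M}
\newcommand{\tnext}{{\bigcirc}}
\newcommand{\diam}{\Diamond}
\newcommand{\ubox}{\Box}
\newcommand{\U}{\mathbin{\mathcal U}}
\newcommand{\R}{\mathbin{\mathcal R}}
\newcommand{\WU}{\mathbin{\mathcal W}}
\newcommand{\LU}{\lang_{\mathcal U}}
\newcommand{\LR}{\lang_{\mathcal R}}
\newcommand{\LN}{\lang_{\tnext}}
\newcommand{\LD}{\lang_{\diam}}
\newcommand{\LB}{\lang_{\ubox}}
\newcommand{\LDB}{\lang_{\diam\ubox}}
\newcommand{\length}[1]{\lvert#1\rvert}
\newcommand{\iltl}{{\sf ITL^e}}

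\title{Eliminating `henceforth' from\\ intuitionistic temporal formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In intuitionistic temporal logic, $\ubox$ (`henceforth') and $\R$ (`release') are not definable from $\tnext$ (`next') and $\U$ (`until'). We determine which formulas can nevertheless be rewritten without them, over expanding models and over here-and-there models, and show that both problems are decidable. Over expanding models, $\ubox$ can be eliminated only when its occurrences can be replaced by truth constants. Consequently, over these models, whatever can be expressed both with $\tnext,\diam$ (`eventually') and with $\tnext,\ubox$ can be expressed with $\tnext$ as the only tense. Over here-and-there models, the problem reduces to separation of regular languages by first-order logic, and separation reduces back to it in polynomial time.
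\end{abstract}

\section{Introduction}

When linear temporal logic is given an intuitionistic base, negation no longer converts existential tenses into universal ones. The tenses then fall into two families: $\diam$ (`eventually') and $\U$ (`until') on one side, $\ubox$ (`henceforth') and $\R$ (`release') on the other. Balbiani, Boudou, Di\'eguez and Fern\'andez-Duque \cite{BBDF18} showed that this division is real. Even with the help of $\tnext$ (`next'), $\ubox p$ cannot be expressed with $\U$ over here-and-there models, and $\diam p$ cannot be expressed with $\ubox$ over the expanding models of the logic $\iltl$. They also found an intricate formula which does define $\diam p$ from $\ubox$ over here-and-there models.

These results concern the formulas $\ubox p$ and $\diam p$. They do not tell us whether a tense can be removed from a compound formula, where its context may help to simulate it, and the last of them warns that such simulations can be hard to guess. So we ask: {\em exactly which formulas can be rewritten without `henceforth' and `release', and what can be said in both families at once?} Decidability of the logic only lets us search for a rewriting; it does not tell us when to give up. To our knowledge, these questions have not been raised before. The closest work is the following.

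\begin{itemize}\itemsep0pt
\item Balbiani and Di\'eguez \cite{BD16} proved that $\diam$ does not define $\ubox$ in temporal here-and-there logic.
\item Boudou, Di\'eguez and Fern\'andez-Duque \cite{BDF17} introduced $\iltl$. The article \cite{BBDF20}, which extends \cite{BBDF18,BDF17}, establishes its finite model property and decidability for the full language, and shows that $\R$ does not define $\diam$.
\item Fern\'andez-Duque \cite{FD18} studied a logic with $\tnext$, $\diam$ and a universal modality in place of $\ubox$.
\item In the classical setting, definability without `until' is decidable \cite{CPP93}, and common fragments of linear and branching time logics are studied in \cite{Mai00,BDMMP26}.
\item Place and Zeitoun \cite{PZ14} solved definability problems in the quantifier alternation hierarchy by reducing them to separation problems.
\end{itemize}

We answer the first question for expanding models and for here-and-there models, and the two answers are very different. Over expanding models there is only one rewriting to try: express $\R$ by $\U$ and $\ubox$, and then, from the inside out, replace $\ubox\alpha$ by $\top$ if $\alpha$ is valid and by $\bot$ otherwise. If the result is not equivalent to the original formula, then no formula without $\ubox$ and $\R$ is (Theorem~\ref{thm:flat}). Over here-and-there models we characterize the rewritable formulas by a condition on ultimately periodic models (Theorem~\ref{thm:ht}). We decide this condition using Henckell's theorem that separability of regular languages by first-order logic is decidable \cite{Hen88,PZ16}. Such a tool is needed, since the separation problem reduces to ours in polynomial time (Theorem~\ref{thm:hard}).

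For the second question we work over expanding models. Among the usual fragments there are six incomparable pairs. For four of them, including `eventually' against `henceforth', we show that a formula expressible in both is expressible with their shared connectives. For the other two we give counterexamples (Theorem~\ref{thm:pairs}).

\section{Syntax and semantics}

The language $\lang$ is built from a countable set of variables and $\bot$ using $\wedge,\vee,\to$, the unary tenses $\tnext,\diam,\ubox$ and the binary tenses $\U,\R$. We put $\neg\varphi=\varphi\to\bot$ and $\top=\neg\bot$. The {\em length} $\length\varphi$ counts the occurrences of unary and binary connectives in $\varphi$.

Every fragment contains the propositional connectives and $\tnext$. The fragment $\LN$ has nothing else, and $\LD$, $\LB$, $\LDB$ add the displayed tenses. The fragment $\LU$ adds $\U$ and $\diam$, while $\LR$ adds $\R$ and $\ubox$. Including $\diam$ and $\ubox$ here does not affect expressive power, and it makes the six fragments closed under intersection.

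\subsection{Dynamic posets}

We use the semantics of \cite{BBDF18}. An {\em expanding model}, or just {\em model}, is a tuple $\model=(W,{\peq},S,V)$, where $(W,\peq)$ is a non-empty poset, $S\colon W\to W$ is order-preserving, and $V$ assigns sets of variables to worlds so that $w\peq v$ implies $V(w)\subseteq V(v)$. Variables, $\bot$, $\wedge$ and $\vee$ are evaluated at each world as usual, and
\begin{enumerate}[itemsep=0pt]
\item $w\models\alpha\to\beta$ iff every $v\seq w$ satisfying $\alpha$ satisfies $\beta$;
\item $w\models\tnext\alpha$ iff $S(w)\models\alpha$;
\item $w\models\diam\alpha$ iff $S^k(w)\models\alpha$ for some $k\geq0$;
\item $w\models\ubox\alpha$ iff $S^k(w)\models\alpha$ for every $k\geq 0$;
\item $w\models\alpha\U\beta$ iff there is $k\geq0$, called a {\em witness}, with $S^k(w)\models\beta$ and $S^j(w)\models\alpha$ for all $j<k$;
\item $w\models\alpha\R\beta$ iff for each $k\geq 0$ with $S^k(w)\not\models\beta$ there is $j<k$ with $S^j(w)\models\alpha$.
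\end{enumerate}
Truth is {\em monotone}: if $w\models\varphi$ and $w\peq v$, then $v\models\varphi$. A formula is {\em valid} if it holds at all worlds of all models, and {\em satisfiable} if it holds at some world of some model. Two formulas are {\em equivalent over a class} if they hold at the same worlds of each model in the class. A formula is {\em $\lang'$-definable} over the class if it is equivalent there to a member of $\lang'$. When no class is named we mean that of all expanding models, and then we write $\equiv$ for equivalence.

Writing $\alpha\WU\beta$ for $\beta\R(\alpha\vee\beta)$, the truth conditions give
\begin{equation}\label{eq:release}
\alpha\R\beta\equiv(\beta\U(\alpha\wedge\beta))\vee\ubox\beta,
\qquad
\alpha\WU\beta\equiv(\alpha\U\beta)\vee\ubox\alpha .
\end{equation}
Since $\diam\beta\equiv\top\U\beta$, we omit the case for $\diam$ from inductions which treat $\U$.

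\begin{theorem}[\cite{BBDF20}]\label{thm:fmp}
Every non-valid formula of $\lang$ is false at some world of a finite model, and validity for $\lang$ is decidable.
\end{theorem}

\subsection{Here-and-there models}\label{sec:words}

A {\em here-and-there model} has a domain of the form $X\times\{0,1\}$, with $(t,i)\peq(t',j)$ iff $t=t'$ and $i\leq j$, and with $S(t,i)=(f(t),i)$ for some $f\colon X\to X$. As is customary (see e.g.~\cite{CD11}), we represent these models by words.

Fix a finite set $P$ of variables. Let $A$ be the alphabet of pairs $(H,T)$ with $H\subseteq T\subseteq P$, and let $B\subseteq A$ consist of the {\em total} letters, those with $H=T$. A word is total if all its letters are. Put $\pi(H,T)=(T,T)$ and extend $\pi$ to words letter by letter. For $z\in A^\omega$, we write $z(i)$ for the letter at position $i\geq 0$ and $z_{\geq i}$ for the suffix starting there.

A world $(t,0)$ is represented by the word $z$ with
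\[z(i)=\big(V(f^i(t),0)\cap P,\ V(f^i(t),1)\cap P\big),\]
and $(t,1)$ is represented by $\pi(z)$. Every infinite word arises in this way, and every ultimately periodic word arises from a finite model. The truth of a formula over $P$ depends only on the word, so we may write $z\models\varphi$. A variable is true if it belongs to the first component of $z(0)$. All connectives other than $\to$ behave as in classical $\sf LTL$, while
\begin{equation}\label{eq:imp}
z\models\alpha\to\beta\quad\text{iff}\quad\text{each of $z$, $\pi(z)$ which satisfies $\alpha$ satisfies $\beta$.}
\end{equation}
Thus the semantics is classical on total words. Moreover, $z\models\varphi$ implies $\pi(z)\models\varphi$; we have $z\models\neg\varphi$ iff $\pi(z)\not\models\varphi$; and $z\models\neg\neg\varphi$ iff $\pi(z)\models\varphi$.

If a formula over $P$ is $\LU$-definable, it has a definition over $P$, as other variables may be replaced by $\bot$. Hence nothing is lost by fixing $P$.

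\subsection{First-order logic on words}\label{sec:fo}

A set of finite or infinite words is {\em first-order} if it is defined by a classical first-order sentence using $<$ and a predicate for each letter. By induction on $\varphi$, using \eqref{eq:imp}, one can compute a sentence defining $\{z\in A^\omega\mid z\models\varphi\}$.

Write $u\sim_n v$ if $u$ and $v$ satisfy the same sentences of quantifier rank at most $n$. We use the following standard facts (see e.g.~\cite{DG08,Tho90}). On $A^+$, the relation $\sim_n$ is a congruence with finitely many classes. These classes are first-order, and automata for them can be computed. If $u_i\sim_nv_i$ for all $i$, then $u_0u_1\cdots\sim_nv_0v_1\cdots$. If $u\sim_nv$, then $\pi(u)\sim_n\pi(v)$. Finally, $u^k\sim_nu^{k+1}$ whenever $k\geq2^n$.

Two languages of finite words are {\em separable} if some first-order language includes the first and is disjoint from the second. Equivalently, there is $n$ such that no word of the first is $\sim_n$-equivalent to a word of the second. We also need three deeper results, in which temporal formulas are read classically.

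\begin{theorem}\label{thm:classical}
Let $C$ be a finite alphabet.
\begin{enumerate}[itemsep=0pt]
\item\label{it:omega} If $E\subseteq C^+$ is first-order and $EE\subseteq E$, then $E^\omega$ is first-order \cite{Tho79,Tho90}, and hence is defined by a formula whose only tenses are $\tnext$ and $\U$ \cite{Kamp68,GPSS80}.
\item\label{it:cosafe} If $K\subseteq C^+$ is first-order, then $KC^\omega$ is defined by a formula built from $\bot$ and the letters of $C$ using only $\wedge,\vee,\tnext,\U$ \cite{CMP92,CGGMT23}.
\item\label{it:henckell} It is decidable whether two regular subsets of $C^+$ are separable \cite{Hen88,Alm99,PZ16}.
\end{enumerate}
\end{theorem}

The second item is the expressive completeness of co-safety $\sf LTL$. Its usual statement allows negated atoms, but a negated letter is the disjunction of the other letters.

\section{Constructions on expanding models}\label{sec:ageing}

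Our main tool turns a finite model into one where $\ubox$ is the universal modality, in a way that short $\LU$-formulas cannot detect. The model used in \cite{BBDF18} to show that $\ubox$ does not define $\diam$ sends all orbits through a single minimal world. We want to impose such a collapse on an arbitrary finite model. The difficulty is that a formula $\diam\alpha$ might become true because $\alpha$ notices the collapse. To prevent this we give each world an age, and place younger copies above older ones. By monotonicity, an old world then satisfies no more than its young copies do.

\begin{definition}
Let $\model=(W,{\peq},S,V)$ be a finite model and $N\geq1$. The {\em aged model} $\model^N$ has the worlds $(w,a)$, for $w\in W$ and $0\leq a\leq N$, together with a new world $r$. Its structure is as follows.
\smallskip

\noindent{\sc Order.} The world $r$ is least, and $(w,a)\peq(v,b)$ iff $w\peq v$ and $a\geq b$.\smallskip

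\noindent{\sc Successor.} $S(w,a)=(S(w),a+1)$ if $a<N$, and $S(w,N)=S(r)=r$.\smallskip

\noindent{\sc Valuation.} $V(w,a)=V(w)$ and $V(r)=\varnothing$.
\end{definition}

\begin{lemma}\label{lem:universal}
The structure $\model^N$ is a finite model, and $S^{N+1}(x)=r$ for each of its worlds $x$. For every $x$ and every formula $\alpha$, we have $x\models\ubox\alpha$ iff $r\models\alpha$.
\end{lemma}

\begin{proof}
Suppose that $x\peq y$. If $S(x)=r$, then $S(x)\peq S(y)$. Otherwise $x=(w,a)$ and $y=(v,b)$ with $w\peq v$ and $b\leq a<N$, so $(S(w),a+1)\peq(S(v),b+1)$. The valuation is clearly monotone, and each orbit reaches $r$ within $N+1$ steps. Thus $x\models\ubox\alpha$ implies $r\models\alpha$. Conversely, a formula true at $r$ is true everywhere.
\end{proof}

\begin{lemma}\label{lem:ageing}
Let $\model$ be a model with $m$ worlds and let $\psi\in\LU$. If $a+m\length\psi\leq N$, then $\model^N,(w,a)\models\psi$ iff $\model,w\models\psi$.
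\end{lemma}

\begin{proof}
We use induction on $\psi$, for all $w$ and $a$. Variables, $\bot$, $\wedge$ and $\vee$ are immediate.\smallskip

\noindent{\sc Case $\psi=\alpha\to\beta$.} The worlds above $(w,a)$ are the $(v,b)$ with $v\seq w$ and $b\leq a$. The induction hypothesis for $\alpha$ and $\beta$ applies to all of them.\smallskip

\noindent{\sc Case $\psi=\tnext\alpha$.} We have $a+1+m\length\alpha\leq N$, so $S(w,a)=(S(w),a+1)$ and the induction hypothesis applies to this world.\smallskip

\noindent{\sc Case $\psi=\alpha\U\beta$.} Suppose that $w\models\psi$, with least witness $k$. Then $k$ is the first time at which $\beta$ holds, so the worlds $w,\ldots,S^k(w)$ are distinct and $k<m$. For $j\leq k$ we have $a+j+m(\length\psi-1)\leq N$. Hence $S^j(w,a)=(S^j(w),a+j)$, and this world agrees with $S^j(w)$ on $\alpha$ and $\beta$. So $k$ is a witness at $(w,a)$.

For the converse, observe that $S^j(w,a)\peq(S^j(w),0)$ for {\em every} $j$, including those for which $S^j(w,a)=r$. If $\alpha$ or $\beta$ holds at $S^j(w,a)$, it therefore holds at $(S^j(w),0)$, and by the induction hypothesis at $S^j(w)$. So any witness at $(w,a)$ is a witness at $w$.
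\end{proof}

In an aged model, $\ubox\alpha$ has a constant truth value. If the model is varied enough, we can predict this value.

\begin{definition}
For $\varphi\in\lang$, define $\varphi^\flat\in\LU$ recursively. The map $\flat$ fixes variables and $\bot$, commutes with $\wedge,\vee,\to,\tnext,\diam,\U$, and satisfies
\[
(\ubox\beta)^\flat=\begin{cases}\top&\text{if $\beta^\flat$ is valid,}\\ \bot&\text{otherwise,}\end{cases}
\qquad
(\alpha\R\beta)^\flat=\begin{cases}\top&\text{if $\beta^\flat$ is valid,}\\ \beta^\flat\U(\alpha^\flat\wedge\beta^\flat)&\text{otherwise.}\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:generic}
Let $\varphi\in\lang$, and let $\psi_1,\psi_2\in\LU$ with $\psi_1\not\equiv\psi_2$. There is an aged model in which
\begin{enumerate}[itemsep=0pt]
\item\label{it:differ} $\psi_1$ and $\psi_2$ have different truth values at some world;
\item\label{it:root} $r\not\models\beta^\flat$ whenever $\beta$ is a subformula of $\varphi$ and $\beta^\flat$ is not valid;
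\item\label{it:same} $\varphi$ and $\varphi^\flat$ hold at the same worlds.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:fmp}, choose finite countermodels for $\psi_1\leftrightarrow\psi_2$ and for each non-valid $\beta^\flat$, where $\beta$ ranges over the subformulas of $\varphi$. Let $\model$ be their disjoint union. For large $N$, Lemma~\ref{lem:ageing} shows that each of these finitely many $\LU$-formulas is false at some world of $\model^N$. This gives item~\ref{it:differ}, and by monotonicity item~\ref{it:root}.

For item~\ref{it:same} we use induction on the subformulas of $\varphi$. Suppose that $\beta$ and $\beta^\flat$ hold at the same worlds of $\model^N$. By Lemma~\ref{lem:universal} and item~\ref{it:root}, $\ubox\beta$ is true everywhere if $\beta^\flat$ is valid, and false everywhere otherwise. This settles the case for $\ubox$, and by \eqref{eq:release} also that for $\R$. The remaining connectives commute with $\flat$.
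\end{proof}

A simpler construction makes $\diam$ trivial. The {\em block of length $h$} of a model $\model$ consists of the pairs $(w,t)$ with $w\in W$ and $0\leq t\leq h$. Here $(w,t)\peq(v,t')$ iff $t=t'$ and $w\peq v$; moreover $V(w,t)=V(w)$, and $S(w,t)=(S(w),t+1)$ for $t<h$. We {\em attach} a block to a world $x$ outside it by setting $S(w,h)=x$ for all $w$, without adding any comparabilities. This keeps $S$ order-preserving. Whatever $x$ is, induction on $\alpha\in\LN$ shows that
\begin{equation}\label{eq:block}
\text{if $t+\length\alpha\leq h$, then $(w,t)\models\alpha$ iff $\model,w\models\alpha$.}
\end{equation}

\begin{definition}
A model is {\em rich} if all its worlds satisfy $\diam\alpha$ for every satisfiable $\alpha\in\LN$. For $\varphi\in\LD$, define $\varphi^\sharp\in\LN$ as follows. The map $\sharp$ fixes variables and $\bot$ and commutes with $\wedge,\vee,\to,\tnext$. The formula $(\diam\alpha)^\sharp$ is $\top$ if $\alpha^\sharp$ is satisfiable, and $\bot$ otherwise.
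\end{definition}

\begin{lemma}\label{lem:rich}
Rich models exist, and attaching a block to a world of a rich model yields a rich model. In a rich model, each $\varphi\in\LD$ holds at the same worlds as $\varphi^\sharp$.
\end{lemma}

\begin{proof}
List the satisfiable $\LN$-formulas as $\alpha_0,\alpha_1,\ldots$, each appearing infinitely often, and choose $\model_i,w_i\models\alpha_i$. For each $i$ take the block of length $\length{\alpha_i}$ of $\model_i$, and attach it to the world $(w_{i+1},0)$ of the next block. Each orbit visits $(w_i,0)$ for all large $i$, so by \eqref{eq:block} the resulting model is rich. Attaching a block to a rich model preserves richness, because every new orbit enters the old model, where truth is unchanged. The last claim follows by induction on $\varphi$, as $\diam\alpha^\sharp$ holds everywhere if $\alpha^\sharp$ is satisfiable and nowhere otherwise.
\end{proof}

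\section{Constructions on here-and-there models}\label{sec:truncation}

Ageing creates long $\peq$-chains, so it takes us out of the class of here-and-there models. In that class the limitation of $\LU$ has a different form: after a long enough total stretch, a formula may be unable to see whether totality fails later. Throughout this section, formulas have their variables in $P$.

\begin{lemma}\label{lem:blind}
For each $\psi\in\LU$ there is $n\geq 1$ such that, for all $u\in A^*$ and $x,y\in A^+$ with $\pi(x)\sim_n\pi(y)$,
\[u\,\pi(y)^n\,x\,y^\omega\models\psi\quad\text{iff}\quad u\,\pi(y)^\omega\models\psi.\]
\end{lemma}

\begin{proof}
Choose $n>\length\psi$ such that $\sim_n$-equivalent infinite words agree on all subformulas of $\psi$. Let $\ell$ be the number of letters of $y$, and put $z=\pi(y)^nxy^\omega$ and $z'=\pi(y)^\omega$. For $i<n\ell$, replacing the factor $\pi(x)$ by $\pi(y)$ turns $\pi(z_{\geq i})$ into $z'_{\geq i}$. Hence
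\begin{equation}\label{eq:there}
\text{$\pi(z_{\geq i})$ and $z'_{\geq i}$ agree on all subformulas of $\psi$, for $i<n\ell$.}
\end{equation}

We claim that $z_{\geq i}$ and $z'_{\geq i}$ agree on a subformula $\sigma$ whenever $i+\ell\length\sigma<n\ell$. We use induction on $\sigma$. For variables, note that $z(i)=z'(i)$. The cases for $\bot,\wedge,\vee,\tnext$ are immediate, and that for $\to$ follows from \eqref{eq:imp} and \eqref{eq:there}. Let $\sigma=\alpha\U\beta$. If $z_{\geq i}\models\sigma$, then $z'_{\geq i}\models\sigma$ by monotonicity and \eqref{eq:there}. If $z'_{\geq i}\models\sigma$, then there is a witness $k<\ell$, since $z'$ has period $\ell$. The induction hypothesis applies to $\alpha$ and $\beta$ at the positions $i,\ldots,i+k$, so $z_{\geq i}\models\sigma$.

Taking $i=0$, we see that $z,z'$ agree on all subformulas of $\psi$, and so do $\pi(z),\pi(z')$. This property is preserved when the same letter is prefixed to both words. Indeed, this follows by induction on subformulas, using \eqref{eq:imp} and $\alpha\U\beta\equiv\beta\vee(\alpha\wedge\tnext(\alpha\U\beta))$. Thus $uz$ and $uz'$ agree on $\psi$.
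\end{proof}

Next we show that $\LU$ can evaluate any formula, provided that the word is made total from a suitable point onwards.

\begin{definition}
A {\em guard} is a formula $\gamma\in\LU$ which is true on all total words. Given a guard $\gamma$ and $z\in A^\omega$, let $i(z)$ be the least $i$ with $z_{\geq i}\models\gamma$, or $\infty$ if there is none. The {\em truncation} $z^\gamma$ is obtained from $z$ by applying $\pi$ to all letters at positions $\geq i(z)$.
\end{definition}

By \eqref{eq:imp}, if $\gamma$ is a guard, then $z\models\alpha\to\gamma$ iff $z\not\models\alpha$ or $z\models\gamma$. So a guard provides classical negation for as long as it is false. Failures of $p\vee\neg p$ are put to a related use in the definition of $\diam$ from $\ubox$ in \cite{BBDF18}.

\begin{lemma}\label{lem:truncation}
For every guard $\gamma$ and every $\varphi\in\lang$ there is $\varphi^\gamma\in\LU$ such that, for all $z\in A^\omega$, we have $z\models\varphi^\gamma$ iff $z^\gamma\models\varphi$.
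\end{lemma}

\begin{proof}
By \eqref{eq:release} we may assume that the only tenses in $\varphi$ are $\tnext,\U,\ubox$. The translation fixes $\bot$, commutes with $\wedge,\vee,\to$, and is otherwise given by
\begin{align*}
p^\gamma&=p\vee(\gamma\wedge\neg\neg p),\\
(\tnext\alpha)^\gamma&=\tnext\alpha^\gamma\vee(\gamma\wedge\neg\neg\tnext\alpha^\gamma),\\
(\alpha\U\beta)^\gamma&=\alpha^\gamma\U\big(\beta^\gamma\vee(\gamma\wedge\neg\neg(\alpha^\gamma\U\beta^\gamma))\big),\\
(\ubox\alpha)^\gamma&=\neg\diam\neg\alpha^\gamma\wedge\big((\alpha^\gamma\U\gamma)\vee(\diam(\alpha^\gamma\to\gamma)\to\gamma)\big).
\end{align*}
We argue by induction on $\varphi$. Put $i=i(z)$, and note that
\[\pi(z^\gamma)=\pi(z)=\pi(z)^\gamma,\qquad (z^\gamma)_{\geq j}=(z_{\geq j})^\gamma\ \text{ for all finite } j\leq i.\]
The cases for $\bot,\wedge,\vee$ are clear, and that for $\to$ follows from \eqref{eq:imp} and the first of these identities. In the other cases we use the induction hypothesis for a proper subformula $\alpha$ in two ways. First, $\alpha^\gamma$ and $\alpha$ agree on total words. Second, $z_{\geq j}\models\alpha^\gamma$ iff $(z^\gamma)_{\geq j}\models\alpha$, for finite $j\leq i$.\smallskip

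\noindent{\sc Case $\varphi=p$ or $\varphi=\tnext\alpha$.} If $i>0$, the second disjunct of $\varphi^\gamma$ is false on $z$, and the first holds iff $z^\gamma\models\varphi$. If $i=0$, the first disjunct implies the second, which holds iff $\pi(z)\models\varphi$; and here $\pi(z)=z^\gamma$.\smallskip

\noindent{\sc Case $\varphi=\alpha\U\beta$.} Write $\varphi^\gamma=\alpha^\gamma\U\delta$. At positions before $i$, the formulas $\delta$ and $\beta^\gamma$ agree. So at those positions, $\alpha^\gamma,\delta$ have the same values in $z$ as $\alpha,\beta$ have in $z^\gamma$. If $i=\infty$, we are done. Otherwise it remains to show that $z_{\geq i}\models\varphi^\gamma$ iff $\pi(z_{\geq i})\models\varphi$. On total words $\varphi^\gamma$ is equivalent to $\alpha\U(\alpha\U\beta)$, hence to $\varphi$, so monotonicity gives the implication from left to right. Conversely, if $\pi(z_{\geq i})\models\varphi$, then $z_{\geq i}\models\delta$, since $z_{\geq i}\models\gamma$.\smallskip

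\noindent{\sc Case $\varphi=\ubox\alpha$.} The first conjunct of $\varphi^\gamma$ holds iff $\pi(z)\models\ubox\alpha$. This is necessary for $z^\gamma\models\ubox\alpha$, so we assume it. Then $z^\gamma\models\ubox\alpha$ iff $\alpha^\gamma$ holds at all positions of $z$ before $i$. If $i<\infty$, this is expressed by $\alpha^\gamma\U\gamma$. The other disjunct adds nothing: its antecedent is true, so it implies $z\models\gamma$, and hence $z\models\alpha^\gamma\U\gamma$. If $i=\infty$, then $\alpha^\gamma\U\gamma$ is false, and implication into $\gamma$ acts as classical negation at every position. The other disjunct then says precisely that $\alpha^\gamma$ never fails.
\end{proof}

Finally, we need a guard which waits until the word has been total for long enough.

\begin{definition}
Let $n\geq1$. A $\sim_n$-class $E$ of $B^+$ is {\em idempotent} if $EE\subseteq E$. A word $z\in A^\omega$ is {\em $n$-settled via $E$} if $E$ is such a class and $z=uvz'$, with $u\in B^*$, $v\in E$ and $\pi(z')\in E^\omega$. It is {\em $n$-settled} if this holds for some $E$.
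\end{definition}

\begin{lemma}\label{lem:guard}
For every $n\geq1$ there is a guard which is true only on $n$-settled words.
\end{lemma}

\begin{proof}
Every total word is $n$-settled. To see this, colour each pair $i<j$ by the class of the factor from position $i$ to position $j-1$, and apply Ramsey's theorem. The colour of an infinite homogeneous set is an idempotent class $E$, and the word lies in $B^*E^\omega$.

Now fix an idempotent class $E$. By Theorem~\ref{thm:classical}.\ref{it:omega}, some $\kappa\in\LU$ defines $E^\omega$ among total words. Let $C=(B\times\{0,1\})\cup\{\#\}$, and encode $z\in A^\omega$ as $c(z)\in C^\omega$ as follows. If $z(i)$ is not total, the $i$-th letter of $c(z)$ is $\#$. Otherwise it is $(z(i),1)$ if $\pi(z_{\geq i+1})\in E^\omega$, and $(z(i),0)$ if not. Let $K\subseteq C^+$ consist of the words without $\#$ whose first components spell a word in $B^*E$ and whose last letter has second component $1$. Then $K$ is first-order, and $z$ is $n$-settled via $E$ iff $c(z)\in KC^\omega$.

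Take a formula for $KC^\omega$ as in Theorem~\ref{thm:classical}.\ref{it:cosafe}. For $b=(T,T)$, let $\chi_b=\bigwedge_{p\in T}p\wedge\bigwedge_{p\in P\setminus T}\neg p$, so that $z\models\chi_b$ iff $z(0)=b$. Obtain $\gamma_E\in\LU$ by the substitution
\[(b,1)\mapsto\chi_b\wedge\tnext\neg\neg\kappa,\qquad(b,0)\mapsto\chi_b\wedge\tnext\neg\kappa,\qquad\#\mapsto\bot.\]
For each letter other than $\#$, its substitute holds in $z$ exactly at the positions where that letter occurs in $c(z)$. The connectives $\wedge,\vee,\tnext,\U$ are evaluated classically and are monotone in their arguments. Hence $z\models\gamma_E$ implies $c(z)\in KC^\omega$, and the converse holds when $z$ is total. The disjunction of the finitely many $\gamma_E$ is the required guard.
\end{proof}

\section{Definability over expanding models}

We can now show that $\varphi^\flat$ is the only candidate for eliminating `henceforth' and `release' from $\varphi$.

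\begin{theorem}\label{thm:flat}
Over the class of expanding models, a formula $\varphi\in\lang$ is $\LU$-definable if and only if $\varphi\equiv\varphi^\flat$. In particular, $\LU$-definability over this class is decidable.
\end{theorem}

\begin{proof}
One direction holds because $\varphi^\flat\in\LU$. For the other, let $\varphi\equiv\psi$ with $\psi\in\LU$. If $\psi\not\equiv\varphi^\flat$, then Lemma~\ref{lem:generic} gives a model where $\psi$ and $\varphi^\flat$ differ at some world, although both agree everywhere with $\varphi$. This is impossible, so $\varphi\equiv\psi\equiv\varphi^\flat$. By Theorem~\ref{thm:fmp}, we can compute $\varphi^\flat$ and test this equivalence.
\end{proof}

By the finite model property, the same criterion applies over finite expanding models. It shows at once that none of $\ubox\neg p$, $\neg\ubox p$, $\diam\ubox p$ and $\ubox\diam p$ is $\LU$-definable. More generally, $\ubox\alpha$ is $\LU$-definable only if it is valid or unsatisfiable. Thus, for $p$ not occurring in $\varphi$, the formula $\ubox(\varphi\vee p)$ is $\LU$-definable iff $\varphi$ is valid, so the problem is at least as hard as validity.

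\begin{corollary}\label{cor:meets}
Suppose that $\varphi$ is $\LU$-definable over expanding models. If $\varphi\in\LDB$, then it is equivalent to an $\LD$-formula of length at most $\length\varphi$. If $\varphi\in\LB$, then it is equivalent to an $\LN$-formula of length at most $\length\varphi$.
\end{corollary}

\begin{proof}
In both cases $\varphi^\flat$ results from replacing the maximal subformulas of the form $\ubox\beta$ by $\top$ or $\bot$.
\end{proof}

So $\LD$ and $\LB$ share nothing beyond $\LN$. This remains true if $\ubox$ is strengthened to $\R$, but a further argument is needed, since $\flat$ turns $\R$ into $\U$.

\begin{theorem}\label{thm:sharp}
Over the class of expanding models, a formula $\varphi\in\LD$ is $\LR$-definable if and only if $\varphi\equiv\varphi^\sharp$.
\end{theorem}

\begin{proof}
One direction holds because $\varphi^\sharp\in\LN$. For the other, let $\varphi\equiv\theta$ with $\theta\in\LR$. Theorem~\ref{thm:flat}, applied to $\theta$, yields $\varphi\equiv\theta^\flat$. Suppose that $\varphi\not\equiv\varphi^\sharp$, and apply Lemma~\ref{lem:generic} to $\theta$ and this pair of formulas. We obtain an aged model $\mathcal G=\model^N$ with a world $x$ at which $\varphi$ and $\varphi^\sharp$ differ.

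Since $\theta\in\LR$, the formula $\theta^\flat$ does not contain $\diam$, and the left argument of each $\U$ in it is a non-valid formula $\beta^\flat$, with $\beta$ a subformula of $\theta$. By Lemma~\ref{lem:generic}.\ref{it:root}, all these left arguments are false at $r$.

Put $k=N+1$ and choose $h\geq\max\{k\length{\theta^\flat},\length{\varphi^\sharp}\}$. Let $\mathcal G'$ be obtained by attaching the block of length $h$ of $\mathcal G$ to a world of a rich model. We claim that for every subformula $\sigma$ of $\theta^\flat$ and every world $y$ of $\mathcal G$,
\[\text{if $t+k\length\sigma\leq h$, then $\mathcal G',(y,t)\models\sigma$ iff $\mathcal G,y\models\sigma$.}\]
This is proved by induction on $\sigma$, and the only case not covered by the argument for \eqref{eq:block} is $\sigma=\sigma_1\U\sigma_2$. For $j\leq k$ we have $S^j(y,t)=(S^j(y),t+j)$, and by the induction hypothesis this world agrees with $S^j(y)$ on $\sigma_1$ and $\sigma_2$. As $S^k(y)=r$, the formula $\sigma_1$ is false after $k$ steps in both models. So in either model a witness for $\sigma$ is at most $k$, and the two worlds have the same witnesses.

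It follows that $(x,0)$ agrees with $x$ on $\theta^\flat$, and therefore on $\varphi$. By \eqref{eq:block}, they also agree on $\varphi^\sharp$. Thus $\varphi$ and $\varphi^\sharp$ differ at a world of $\mathcal G'$, contradicting Lemma~\ref{lem:rich}.
\end{proof}

Since $(\diam p)^\sharp=\top$, the undefinability of $\diam p$ in $\LB$ and $\LR$ over expanding models \cite{BBDF18,BBDF20} is a special case. One might now expect any two fragments to share only what their common connectives express. There are two exceptions.

\begin{proposition}\label{prop:exceptions}
Over the class of expanding models,
\begin{enumerate}[itemsep=0pt]
\item $(\neg p)\U p$ is definable in both $\LU$ and $\LR$, but not in $\LN$;
\item $\ubox(\tnext(\diam q\vee\ubox p)\to p)$ is definable in both $\LDB$ and $\LR$, but not in $\LB$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first item, $\diam p$ implies $\neg\ubox\neg p$, so \eqref{eq:release} gives
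\[(\neg p)\U p\equiv((\neg p)\WU p)\wedge\neg\ubox\neg p.\]
On models where $\peq$ is equality this formula expresses $\diam p$, whereas an $\LN$-formula depends on a bounded number of steps.

For the second item, call the given formula $\chi$, and let $\chi'=\ubox(\tnext(p\WU q)\to p)$. We first show that $\chi\equiv\chi'$. Since $p\WU q$ implies $\diam q\vee\ubox p$, the formula $\chi$ implies $\chi'$. Conversely, let $w\models\chi'$, and let $Y$ be the set of worlds $v$ such that $v\seq S^k(w)$ for some $k$. The set $Y$ is closed under $S$, and each $v\in Y$ with $S(v)\models p\WU q$ satisfies $p$, and hence also $p\WU q$. Now take $v\in Y$. If $S(v)\models\ubox p$, then $S(v)\models p\WU q$, so $v\models p$. If $S^j(v)\models q$ for some $j\geq1$, then backward induction shows that $S^{j-1}(v),\ldots,v$ all satisfy $p$ and $p\WU q$. Thus $w\models\chi$.

To see that $\chi$ is not $\LB$-definable, let $n\geq1$ and consider the letters $a=\varnothing$, $b=\{p\}$ and $c=\{q\}$. The worlds of the model $\mathcal F$ are the suffixes of $ab^n$ and of $b^nc$. The empty word $\varepsilon$ is least, and the other worlds are pairwise incomparable. The valuation of a non-empty word is its first letter, and $S$ deletes that letter; also $V(\varepsilon)=\varnothing$ and $S(\varepsilon)=\varepsilon$. The model $\mathcal F'$ is defined in the same way, with one additional world $ab^nc$. In both models, $\ubox\alpha$ holds at a given world iff $\alpha$ holds at $\varepsilon$.

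In $\mathcal F$, the formula $\ubox p$ holds nowhere, and $\tnext\diam q$ holds only at the worlds $b^jc$ with $j\geq1$, which satisfy $p$. So $\mathcal F,\varepsilon\models\chi$. On the other hand, the world $ab^nc$ shows that $\mathcal F',\varepsilon\not\models\chi$.

For $1\leq j\leq n$, the worlds $b^j$ and $b^jc$ of $\mathcal F$ agree on $\LB$-formulas of length less than $j$. This follows by induction on formulas, since both worlds are maximal and have the same valuation, $\ubox$-formulas have constant truth value, and $S$ decreases $j$ by one. Now let $g\colon\mathcal F'\to\mathcal F$ send $ab^nc$ to $ab^n$ and fix the other worlds. We show by induction that $v$ and $g(v)$ agree on $\LB$-formulas of length at most $n$. The map $g$ preserves valuations, fixes $\varepsilon$, and maps the worlds above $v$ onto those above $g(v)$; this handles all connectives except $\tnext$. It also commutes with $S$, except at $v=ab^nc$. There $g(S(v))=b^nc$ and $S(g(v))=b^n$, and these agree on formulas of length less than $n$. Hence no $\LB$-formula of length at most $n$ is equivalent to $\chi$, and $n$ was arbitrary.
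\end{proof}

Say that two fragments $\lang_1,\lang_2$ {\em meet exactly} if every formula which is definable in each of them is definable in $\lang_1\cap\lang_2$.

\begin{theorem}\label{thm:pairs}
Over the class of expanding models, two of the fragments $\LN$, $\LD$, $\LB$, $\LDB$, $\LU$, $\LR$ meet exactly if and only if they form neither the pair $\{\LU,\LR\}$ nor the pair $\{\LDB,\LR\}$.
\end{theorem}

\begin{proof}
Comparable fragments meet exactly, and there are six incomparable pairs. Corollary~\ref{cor:meets} covers $\{\LD,\LB\}$, $\{\LU,\LB\}$ and $\{\LU,\LDB\}$. Theorem~\ref{thm:sharp} covers $\{\LD,\LR\}$, and Proposition~\ref{prop:exceptions} covers the remaining two.
\end{proof}

\section{Definability over here-and-there models}

Over here-and-there models, $\ubox\neg p$ is equivalent to $\neg\diam p$. So the criterion of Theorem~\ref{thm:flat} fails for this class, and $\ubox$ can sometimes be eliminated for substantial reasons. It turns out that Lemma~\ref{lem:blind} describes the only obstruction.

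\begin{theorem}\label{thm:ht}
For $\varphi\in\lang$ with variables in $P$, the following are equivalent:
\begin{enumerate}[itemsep=0pt]
\item\label{it:all} $\varphi$ is $\LU$-definable over here-and-there models;
\item\label{it:fin} $\varphi$ is $\LU$-definable over finite here-and-there models;
\item\label{it:crit} there is $n\geq1$ such that, for all $u\in A^*$ and $x,y\in A^+$ with $\pi(x)\sim_n\pi(y)$,
\[u\,\pi(y)^n\,x\,y^\omega\models\varphi\quad\text{iff}\quad u\,\pi(y)^\omega\models\varphi.\]
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly \ref{it:all} implies \ref{it:fin}. The words in \ref{it:crit} are ultimately periodic, so \ref{it:fin} implies \ref{it:crit} by Lemma~\ref{lem:blind}.

Assume \ref{it:crit}. If the condition holds for $n$, it holds for $n+1$, since the extra copy of $\pi(y)$ can be absorbed into $u$. So we may take $n$ large enough that $\sim_n$-equivalent infinite words agree on $\varphi$. We claim that
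\begin{equation}\label{eq:settled}
\text{if $z$ is $n$-settled and $u_0\in A^*$, then $u_0z\models\varphi$ iff $u_0\pi(z)\models\varphi$.}
\end{equation}
Write $z=uvx_0x_1x_2\cdots$, where $u$ is total, and $v$ and all $\pi(x_i)$ belong to an idempotent class $E$. By Ramsey's theorem, we can merge consecutive factors $x_i$ so that $x_1\sim_nx_2\sim_n\cdots$. Since $EE\subseteq E$, the words $\pi(x_i)$ still belong to $E$. Put $x=x_0$ and $y=x_1$. The words $v$, $\pi(x)$, $\pi(y)$ and $\pi(y)^n$ all lie in $E$, so they are $\sim_n$-equivalent. Therefore
\[u_0z\sim_nu_0u\,\pi(y)^n\,x\,y^\omega\qquad\text{and}\qquad u_0\pi(z)\sim_nu_0u\,\pi(y)^\omega,\]
and \eqref{eq:settled} follows from \ref{it:crit}.

Let $\gamma$ be the guard given by Lemma~\ref{lem:guard} for this $n$. Truncation by $\gamma$ either leaves a word unchanged or applies $\pi$ to an $n$-settled suffix. By \eqref{eq:settled}, it does not affect the truth of $\varphi$. So by Lemma~\ref{lem:truncation}, $\varphi$ is equivalent to $\varphi^\gamma\in\LU$ over here-and-there models.
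\end{proof}

For $\varphi=\ubox p$, take $u$ empty, $x=(\varnothing,\{p\})$ and $y=(\{p\},\{p\})$. Then condition~\ref{it:crit} fails for every $n$, which recovers the undefinability theorem for $\ubox$ of \cite{BBDF18}. Here $\pi(x)=\pi(y)$, but in general $x$ and $y$ have to vary with $n$. This is where separation enters.

\begin{corollary}\label{cor:decide}
It is decidable whether a formula of $\lang$ is $\LU$-definable over here-and-there models.
\end{corollary}

\begin{proof}
Given $\varphi$, compute a sentence defining its set of words. Let $d$ be its quantifier rank and $k=2^d$. For $n\geq k$, the truth values of $\varphi$ on $u\pi(y)^nxy^\omega$ and on $u\pi(y)^\omega$ depend only on the $\sim_d$-classes of $u,x,y$, and not on $n$. (We treat the empty word as a class of its own.) Call a pair $(X,Y)$ of $\sim_d$-classes of $A^+$ {\em critical} if these two values differ for some $u\in A^*$, $x\in X$ and $y\in Y$. The critical pairs can be computed by choosing representatives and evaluating $\varphi$ on finitely many ultimately periodic words.

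For $n\geq k$, condition~\ref{it:crit} of Theorem~\ref{thm:ht} holds for $n$ iff there is no critical pair $(X,Y)$ with $x\in X$, $y\in Y$ and $\pi(x)\sim_n\pi(y)$. The condition is preserved by increasing $n$, and there are finitely many critical pairs. Hence $\varphi$ is $\LU$-definable iff the regular languages $\pi(X)$ and $\pi(Y)$ are separable for each critical pair $(X,Y)$. This is decidable by Theorem~\ref{thm:classical}.\ref{it:henckell}.
\end{proof}

It may be surprising that separation should matter, as every formula of $\lang$ defines a first-order set of words. The reason is that $\pi$ forgets the first component of each letter, and this component can hold a run of an arbitrary automaton. Thus every instance of separation occurs.

\begin{theorem}\label{thm:hard}
Given nondeterministic finite automata for $K_1,K_2\subseteq D^+$, one can construct in polynomial time a formula $\varphi\in\LDB$ which is $\LU$-definable over here-and-there models if and only if $K_1$ and $K_2$ are separable.
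\end{theorem}

\begin{proof}
Let $D'=D\cup\{\$\}$, with $\$$ a new letter. Join the two automata into a B\"uchi automaton for $\$K_1(\$K_2)^\omega$, with states $Q$, transitions $\Delta$, an initial state $q_0$ and a single accepting state $q_f$. We do this in the usual way, so that the paths from $q_0$ to the first visit of $q_f$ read exactly $\$K_1$, and the paths from $q_f$ to its next visit read exactly $\$K_2$.

Let $P$ be the disjoint union of $D'$, $Q$ and $\{e\}$. For $a\in D'$ and $q\in Q$, put
\[\langle q,a\rangle=\big(\{q,a\},\ \{a,e\}\cup Q\big)\in A.\]
This letter is not total. Its image under $\pi$ depends only on $a$, and we identify that image with $a$. A {\em certificate} is a word $\langle s_0,a_0\rangle\langle s_1,a_1\rangle\cdots$ such that $s_0s_1\cdots$ is an accepting run on $a_0a_1\cdots$. Define
\begin{align*}
\lambda_{q,a}&=q\wedge a\wedge\neg\neg e\wedge\bigwedge_{b\in D'\setminus\{a\}}\neg b\wedge\bigwedge_{s\in Q\setminus\{q\}}\big(\neg\neg s\wedge(s\to e)\big),\\
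\rho&=q_0\wedge\ubox\diam q_f\wedge\ubox\bigvee_{(q,a,s)\in\Delta}(\lambda_{q,a}\wedge\tnext s),\\
\varphi&=\ubox(\rho\to\diam e).
\end{align*}
If $z\not\models e$, then $z\models\lambda_{q,a}$ iff $z(0)=\langle q,a\rangle$. Hence $z$ is a certificate iff $z\models\rho$ and $z\not\models\diam e$. No total word is a certificate, so by \eqref{eq:imp}, $\rho\to\diam e$ fails exactly on certificates. Thus $\varphi$ fails on a word iff one of its suffixes is a certificate. In particular, all words $u\pi(y)^\omega$ satisfy $\varphi$.\smallskip

\noindent{\sc Case $K_1,K_2$ are not separable.} Given $n$, choose $w_1\in K_1$ and $w_2\in K_2$ with $w_1\sim_nw_2$. There is a certificate $xy^\omega$ with $\pi(x)=\$w_1$ and $\pi(y)=\$w_2$. Then $\pi(x)\sim_n\pi(y)$, but $\pi(y)^nxy^\omega\not\models\varphi$. By Theorem~\ref{thm:ht}, $\varphi$ is not $\LU$-definable.\smallskip

\noindent{\sc Case $K_1,K_2$ are separable.} Let $X\subseteq D^+$ be first-order, with $K_1\subseteq X$ and $X\cap K_2=\varnothing$. Consider the following property of an infinite word: there is a last position at which a factor from $\$X\$$ begins. It is expressed by a first-order sentence, say of rank $n\geq1$, and no periodic word has it.

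Suppose that $\pi(x)\sim_n\pi(y)$ and that some suffix of $u\pi(y)^nxy^\omega$ is a certificate. Certificates contain no total letters, so it is a suffix of $xy^\omega$. Then $\pi(xy^\omega)$ has a suffix in $\$K_1(\$K_2)^\omega$, and the start of that suffix witnesses the above property. But $\pi(xy^\omega)\sim_n\pi(y)^\omega$ and the latter word is periodic, a contradiction. So $u\pi(y)^nxy^\omega\models\varphi$ whenever $\pi(x)\sim_n\pi(y)$. By Theorem~\ref{thm:ht}, $\varphi$ is $\LU$-definable.
\end{proof}

\section{Conclusions}

We have given effective characterizations of the formulas from which `henceforth' and `release' can be eliminated, over expanding models and over here-and-there models. In the first class, elimination amounts to substituting truth constants. In the second, it is governed by first-order separation.

The dual problem is trivial over here-and-there models, where $\LR$ is as expressive as $\lang$ \cite{BBDF18,BBDF20}. Over expanding models, Theorem~\ref{thm:sharp} solves it only for formulas of $\LD$, and Proposition~\ref{prop:exceptions} shows that substituting constants is not enough in general.

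\begin{question}
Is it decidable whether a formula of $\lang$ is $\LR$-definable, or $\LB$-definable, over expanding models?
\end{question}

For the two exceptional pairs of Theorem~\ref{thm:pairs}, we know that the common part is larger than the syntactic intersection, but we have no description of it.

\begin{question}
Over expanding models, are the formulas definable in both $\LU$ and $\LR$ generated, up to equivalence, by finitely many connectives?
\end{question}

Between our two classes lie the persistent models of \cite{BDF17}, in which every world above $S(w)$ is the successor of a world above $w$. Neither of our methods applies to them: aged models are not persistent, and truncation relies on each world having at most one other world above it.

\begin{question}
Which formulas are definable in both $\LD$ and $\LB$ over persistent models?
\end{question}

\end{document}
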